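# Exponential Bounds in Classes of Index 1: A Proof by Reflection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith (1987) studied a treelike Vapnik–Červonenkis class of index 1 with a trunk of probability less than ½ and $k-1$ branches, each of which brings the total above ½. She showed that the Brownian bridge indexed by this class exceeds $M$ with probability asymptotic to $(k-1)e^{-2M^2}$. We derive this from a single reflection of the bridge, without estimating the joint probability for any pair of branches. The argument gives explicit upper and lower bounds for every $M>0$.

*Keywords and phrases.* Brownian bridge, reflection principle, empirical process, Vapnik–Červonenkis class, exponential bound.

*AMS subject classifications.* Primary 60G15; secondary 60J65, 60F10.

## 1. Introduction

Write $P_n$ for the empirical measure of $n$ independent observations with law $P$. For a class $\mathscr C$ of measurable sets, put

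$$\nu_n=n^{1/2}(P_n-P),\qquad D_n(\mathscr C)=\sup_{A\in\mathscr C}|\nu_n(A)|.$$

When $\mathscr C$ consists of the half-lines $(-\infty,t]$, Dvoretzky, Kiefer and Wolfowitz (1956) proved that there is a constant $\beta$ such that

$$\Pr\{D_n(\mathscr C)>M\}\le \beta e^{-2M^2}\quad\text{for all } n\ge1,\ M>0. \tag{1.1}$$

A class $\mathscr C$ *shatters* a finite set if it cuts out every subset of that set. The *index* $S(\mathscr C)$ is the largest size of a shattered set. Half-lines have index 1, so one may ask whether a single $\beta$ serves in (1.1) for all classes of index 1. Smith (1987) showed that none does. Her main result, Theorem 2.6 of that report, is that for certain classes $\mathscr C_k$ of index 1, described below, the Gaussian limit $G_P$ of $\nu_n$ satisfies

$$\Pr\Big\{\sup_{A\in\mathscr C_k}G_P(A)>M\Big\}\sim(k-1)e^{-2M^2}\quad\text{as } M\to\infty. \tag{1.2}$$

The difficulty lies in the lower bound. Smith uses Bonferroni's inequality, and so must show that two branches rarely exceed $M$ together. She does this by conditioning on their endpoints and estimating bivariate normal integrals, which produces six exponential terms. The standard shortcut today is the double-sum method, surveyed by Dębicki, Hashorva and Rolski (2026). It keeps Bonferroni's inequality and handles a pair by applying a Gaussian concentration inequality to the two-parameter field $G_P(A)+G_P(B)$. Dębicki, Ievlev and Kriukov (2025, Theorem 3.1) also estimate pairs in proving an analogue of (1.2) for Brownian motion that branches at fixed times.

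We compute instead with the disjoint events that *exactly one* branch reaches $M$. The reflection that gives the classical value $e^{-2M^2}$ for an ordinary bridge also describes the bridge conditioned to reach $M$. Apart from fluctuations of order one, it rises with slope $2M$ until about time ½ and then falls with slope $-2M$. If a given branch is placed directly after the trunk, it contains the peak, and all other branches lie on the descent. Thus (1.2) needs only the tools that prove the classical formula, together with the triangle inequality.

The reflection identity, Lemma 2.4 below, is classical, and its proof is included for completeness. Gnedenko and Korolyuk (1951) used its discrete form. Siegmund (1985) treats boundary crossings by comparing bridges with different endpoints, and Bertoin, Pitman and Ruiz de Chavez (1999) give related path constructions. What is offered here is its application to the whole tree at once.

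Our bounds also show that, if the class may depend on $M$, the factor $\beta$ in (1.1) must grow at least linearly in $M$. This is the order of Talagrand's (1994) upper bound for index 1. We claim no priority for this consequence. The report has a later version, Smith and Dudley (1992), which we recall as giving lower bounds with a growing factor but have not been able to consult.

## 2. The Tail of the Supremum for a Class with $S(\mathscr C)=1$

Let $P$ be Lebesgue measure on $[0,1]$. Fix $k\ge2$ and $0<t_1<\dots<t_k=1$. The *trunk* is $A_1=[0,t_1]$, and the *branches* are $A_j=(t_{j-1},t_j]$ for $2\le j\le k$. Put $p=P(A_1)$ and $v_j=P(A_1\cup A_j)$. Smith's assumption is

$$p<\tfrac12<v_j,\qquad j=2,\dots,k. \tag{2.1}$$

Define the chains $\mathscr L_j$ and their union by

$$\mathscr L_j=\{[0,t]\cap(A_1\cup A_j):0\le t\le1\},\qquad \mathscr C_k=\bigcup_{j=2}^k\mathscr L_j .$$

To see that $S(\mathscr C_k)=1$, take points $x<y$. If they lie in different branches, no member of $\mathscr C_k$ contains both. Otherwise every member containing $y$ contains $x$. So no pair is shattered, whereas $\{1\}$ is.

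Let $G_P$ be the centered Gaussian process with covariance $P(A\cap B)-P(A)P(B)$.

**Remark 2.1.** Smith names the class by listing the sets $A_1\cup A_j$, but takes suprema over their initial segments, as in her equation (2.8). The definition above makes this explicit. The segments are needed, since a finite class has a tail of order $o(e^{-2M^2})$.

**Remark 2.2.** We realize $G_P$ on $\mathscr C_k$ through a Brownian bridge $Y$ with continuous paths:

$$G_P([0,t])=Y_t,\qquad G_P(A_1\cup(s,t])=Y_p+Y_t-Y_s\quad(p\le s\le t). \tag{2.2}$$

In particular, its supremum over each chain is attained. We write $\|Y\|=\max_t|Y_t|$.

**Remark 2.3.** Rearranging the branches by translations preserves $P$, and hence the covariance of $G_P$. It carries $\mathscr C_k$, chain by chain, to a class of the same kind, with the same $p$ and with the $v_j$ permuted. When we single out one branch, we may therefore assume that it is $A_2$. Its chain is then $\mathscr L_2=\{[0,t]:0\le t\le v_2\}$.

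Fix $M>0$. For a continuous path $w$ on $[0,1]$ with $w_0=0$, let $\tau(w)$ be the first time at which $w$ equals $M$, or $\infty$ if there is none. Define the reflected path by

$$w^*_t=\begin{cases}w_t,& t\le\tau(w),\\ 2M-w_t,& t>\tau(w).\end{cases}$$

Note that $\tau(w^*)=\tau(w)$. Let $W$ be standard Brownian motion and $\varphi_s$ the $N(0,s)$ density. We use two textbook facts.

(a) $W^*$ has the same law as $W$ (Mörters and Peres 2010, Theorem 2.19).

(b) For real $c$ and $0<r<1$, the law of $(Y_t+ct)_{t\le r}$ has density $\varphi_{1-r}(c-w_r)/\varphi_1(c)$ with respect to the law of $(W_t)_{t\le r}$. This restates the finite-dimensional distributions of the bridge from $0$ to $c$ (Karatzas and Shreve 1991, Section 5.6.B).

**Lemma 2.4.** *Let $Z_t=Y_t+2Mt$. For every Borel set $H$ of paths,*

$$\Pr\{Y\in H,\ \max Y\ge M\}=e^{-2M^2}\Pr\{Z^*\in H\}.$$

**Proof.** Suppose first that $H$ depends only on the path up to a time $r<1$. Applying (b), then (a), then (b) again,

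$$\begin{aligned}
\varphi_1(0)\Pr\{Y\in H,\ \tau(Y)\le r\}
&=E[\varphi_{1-r}(W_r);\ W\in H,\ \tau(W)\le r]\\
&=E[\varphi_{1-r}(2M-W_r);\ W^*\in H,\ \tau(W)\le r]\\
&=\varphi_1(2M)\Pr\{Z^*\in H,\ \tau(Z)\le r\}.
\end{aligned}$$

Keep $H$ fixed and let $r\uparrow1$. Since $Y_1=0$, we have $\tau(Y)<1$ exactly when $\max Y\ge M$. Since $Z_1=2M$, we always have $\tau(Z)<1$. As $\varphi_1(2M)/\varphi_1(0)=e^{-2M^2}$, the identity holds for $H$. Such sets form an algebra generating the Borel sets, so it holds in general. □

Taking $H$ to be the set of all paths, and then using the symmetry of $Y$, we recover the classical facts

$$\Pr\{\max Y\ge x\}=e^{-2x^2},\qquad \Pr\{\|Y\|\ge x\}\le2e^{-2x^2}\qquad(x>0). \tag{2.3}$$

For $2\le j\le k$, let $F_j$ be the event that $G_P(A)\ge M$ for some $A\in\mathscr L_j$. The upper bound comes first.

**Theorem 2.5.** *For every $M>0$,*

$$\Pr\Big\{\sup_{A\in\mathscr C_k}G_P(A)\ge M\Big\}\le(k-1)e^{-2M^2}.$$

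**Proof.** The event is $\bigcup_jF_j$. By Remark 2.3 and (2.3), each $F_j$ has probability at most $e^{-2M^2}$. □

The matching lower bound gives the main result.

**Theorem 2.6.** *Assume (2.1), and put*

$$\varepsilon=\min\Big\{\frac{1-2p}{3},\ 2v_2-1,\ \dots,\ 2v_k-1\Big\}>0.$$

*For every $M>0$,*

$$\Pr\Big\{\sup_{A\in\mathscr C_k}G_P(A)>M\Big\}\ge(k-1)e^{-2M^2}\big(1-2e^{-2\varepsilon^2M^2}\big). \tag{2.4}$$

*Consequently this probability is asymptotic to $(k-1)e^{-2M^2}$ as $M\to\infty$.*

**Proof.** The $k-1$ events $F_j'=F_j\setminus\bigcup_{i\ne j}F_i$ are disjoint. We show that

$$\Pr(F_j')\ge e^{-2M^2}\Pr\{\|Y\|<\varepsilon M\}. \tag{2.5}$$

By Remark 2.3 we may take $j=2$. Write $v=v_2$, and let $H$ be the set of paths $w$ such that

$$p<\tau(w)<v\qquad\text{and}\qquad w_p+w_t-w_s<M\quad\text{whenever } v\le s\le t\le1 .$$

If $Y\in H$, then by (2.2) the level $M$ is reached on the branch $A_2$, but not on the trunk or on any other branch. So Lemma 2.4 gives

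$$\Pr(F_2')\ge\Pr\{Y\in H\}=e^{-2M^2}\Pr\{Z^*\in H\}.$$

Now suppose that $\|Y\|<\varepsilon M$. Then

$$\max_{t\le p}Z_t<(2p+\varepsilon)M\le M\le(2v-\varepsilon)M<Z_v,$$

so $\tau(Z^*)=\tau(Z)$ lies in $(p,v)$. Hence, for $v\le s\le t\le 1$,

$$\begin{aligned}
Z^*_p+Z^*_t-Z^*_s&=Z_p-Z_t+Z_s\\
&=2Mp-2M(t-s)+Y_p-Y_t+Y_s\\
&<(2p+3\varepsilon)M\le M .
\end{aligned}$$

Thus $Z^*\in H$, which proves (2.5).

Summing (2.5) over $j$ and using (2.3) gives (2.4) for the event $\{\sup G_P\ge M\}$. Apply this at levels decreasing to $M$ to obtain (2.4) as stated. Together with Theorem 2.5, it gives the asymptotic formula. □

It remains to pass back to the empirical process.

**Corollary 2.7.** *Let $P$ be Lebesgue measure on $[0,1]$.*

(i) *Assume (2.1). The lower and upper limits, as $n\to\infty$, of $\Pr\{\sup_{A\in\mathscr C_k}\nu_n(A)>M\}$ both lie between the right side of (2.4) and $(k-1)e^{-2M^2}$. In particular, both are asymptotic to $(k-1)e^{-2M^2}$ as $M\to\infty$.*

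(ii) *For each $M\ge4$ there is a class $\mathscr C$ of index 1, depending on $M$, such that for all large $n$,*

$$\Pr\{D_n(\mathscr C)>M\}>\frac{M}{12}\,e^{-2M^2}.$$

*Hence no finite $\beta$ satisfies (1.1) for all classes of index 1.*

**Proof.** (i) By Donsker's theorem (Billingsley 1968, Theorem 16.4), the process $t\mapsto\nu_n([0,t])$ converges in law to the continuous process $Y$. Formula (2.2) and its counterpart for $\nu_n$ express the supremum over $\mathscr C_k$ as a functional of the path which is Lipschitz in the uniform norm. So $\sup_{\mathscr C_k}\nu_n$ converges in law to $\sup_{\mathscr C_k}G_P$. The two limits therefore lie between $\Pr\{\sup G_P>M\}$ and $\Pr\{\sup G_P\ge M\}$, and Theorems 2.5 and 2.6 apply.

(ii) Let $m=\lfloor M/4\rfloor$, so that $m\ge M/8$. Take $p=\frac12-\frac3{8m}$ and $k-1=m$ branches of equal length. Each is longer than $\frac1{2m}$, so $v_j>\frac12+\frac1{8m}$. Thus (2.1) holds, $\varepsilon=\frac1{4m}$, and $\varepsilon M\ge1$. Since $1-2e^{-2}>\frac23$, part (i) gives

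$$\liminf_{n\to\infty}\Pr\{D_n(\mathscr C_k)>M\}\ge m(1-2e^{-2})e^{-2M^2}>\frac M{12}\,e^{-2M^2}.\qquad\square$$
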